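# Lower bounds for $L^1$ bandwidth selection in mean residual life estimation

Claude

*Autonomous unpublished manuscript*

**Abstract**

Abdous and Berred (2005) smooth the empirical mean residual life function by local polynomial fitting. They propose a rule meant to approximate the bandwidth that minimizes the $L^1$ error for the sample at hand. We show that no rule can do this, when the error is measured on a fixed compact interval and the range of bandwidths shrinks slowly to zero.

Suppose that the distribution is smooth, has finite variance, and has a mean residual life with nonvanishing second derivative. Then the optimal local linear bandwidth has order $n^{-1/4}$ with limiting probability $1/2$. Otherwise it has order $n^{-1/2}$, with a Brownian local time in the limit, or order at most $n^{-1}$. For some nearby distribution and infinitely many $n$, any given selector misses it by more than any given factor $o(n^{1/8})$, with probability at least $1/2-\varepsilon$.

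Over continuous distributions with finite mean, the best asymptotic ratio that an estimator can guarantee between its expected error and the expected optimal error is exactly 2. The unsmoothed estimator attains it. If the optimum is also taken over linear and quadratic fits, no finite ratio can be guaranteed.

*MSC:* Primary 62G05; Secondary 62G20, 62N05

*Keywords:* Mean residual life function; Local polynomial fitting; Double kernel method; Oracle inequality; Lower bound; Local time

## 1. Introduction

Consider a lifetime $X$ with continuous distribution function $F$ and finite mean, and put $\bar F=1-F$. Its mean residual life (MRL) function, and the empirical counterpart based on a sample $X_1,\dots,X_n$, are

$$e(x)=\frac{\int_x^\infty \bar F(y)\,dy}{\bar F(x)},\qquad e_n(x)=\frac{\int_x^\infty \bar F_n(y)\,dy}{\bar F_n(x)},$$

with $0/0=0$. The Gaussian limit of $e_n$ is due to Yang (1978) and its Brownian representation to Hall and Wellner (2017). Smooth versions have been studied by Chaubey and Sen (1999), Abdous and Berred (2005) and Fauzi and Maesono (2020), among others.

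Let $K$ be a symmetric probability density with support $[-1,1]$. Abdous and Berred fit a polynomial of degree $r\ge1$ to $e_n$ by least squares with weight $K((\cdot-x)/h)$. When $F(x+h)<1$, the resulting estimate of $e(x)$ is

$$K^{[r]}_h*e_n(x):=\int_{-1}^1K^{[r]}(u)\,e_n(x+hu)\,du .$$

Here $K^{[r]}$ is $K$ times an even polynomial, its integral is one, and $K^{[1]}=K$. The value $h=0$ returns $e_n$. We write $k=k(r)$ for the least positive integer such that $\kappa_r:=\int u^kK^{[r]}(u)\,du/k!$ is nonzero. This integer is even, and $k(1)=2$.

For $r=1$, Abdous and Berred prove asymptotic normality and find that the asymptotic mean squared error is smallest at a bandwidth of order $n^{-1/3}$. They then adapt the double kernel method of Devroye (1989). The $L^1$ distance between the linear and quadratic fits is used as an estimate of the $L^1$ error, and its minimizer as an approximation to the minimizer of that error. They leave the asymptotic study of this proposal open. Our purpose is to determine how well any method can perform the task.

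The function $e$ need not be integrable, so we fix $I=[a,b]$ with $0<a<b$ and put $\|g\|=\int_I|g|$. Let $\mathcal F$ be the class of continuous life distributions with finite mean and $F(b)<1$. We also fix a sequence $\delta_n\to0$ such that $n^\alpha\delta_n\to\infty$ for all $\alpha>0$, for instance $\delta_n=1/\log n$. Set

$$L_n^{[r]}(h)=\|K_h^{[r]}*e_n-e\|,\qquad L_n=L_n^{[1]},\qquad 0\le h\le\delta_n .$$

These functions are continuous in $h$. The *$L^1$-optimal bandwidth* $H_n$ is the smallest minimizer of $L_n$. It depends on the sample and should not be confused with the minimizer of $EL_n(h)$.

In density estimation such a target is attainable. For smooth densities, the minimizer of the integrated squared error can be estimated with relative error $n^{-1/10}$, and no better (Hall and Marron, 1987, 1991). In $L^1$, Devroye and Lugosi (1996) come within an asymptotic factor 3 of the best bandwidth for every density.

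The closest problem to ours is the smoothing of distribution functions. Bandwidth theory there mostly concerns expected errors (Azzalini, 1981; Bowman et al., 1998; Chacón et al., 2014). Shirahata and Chu (1992) and Tenreiro (2003) study the realized squared error at prescribed and automatic bandwidths, and the former note that smoothing need not reduce it. For neither distribution functions nor MRL functions do we know of an earlier limit law for the minimizer of the realized error, or of a sharp bound for competing with it.

Section 2 gives the limit behaviour of $H_n$ and bounds what it can gain. Section 3 contains the lower bounds. Section 4 presents the example that determines the constants. All proofs are in Section 5.

## 2. Asymptotic properties of $H_n$

Let $\mathcal S$ be the set of $F\in\mathcal F$ such that $EX^2<\infty$, $F$ has a density $f$ that is positive and continuously differentiable near $I$, and $e''$ has no zero in $I$. For $F\in\mathcal S$ put

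$$V(x)=\bar F(x)\operatorname{Var}(X\mid X>x),\qquad Z(x)=\frac{W(V(x))}{\bar F(x)},$$

where $W$ is a standard Brownian motion. The process $Z$ is the limit of $\sqrt n(e_n-e)$, and differentiation gives $V'=-e^2f$. Let $\ell_t^y$ be the jointly continuous occupation density of $W$, and define

$$D=\int_Ie''\operatorname{sgn}Z,\qquad \Lambda=\int_{V(b)}^{V(a)}\frac{d\ell^0_t}{\bar F(V^{-1}(t))},\qquad \rho=\frac12\iint|u-v|K(u)K(v)\,du\,dv .$$

Let $T$ be the minimizer of $\Phi(t)=\|Z+te''\|$ over $t\ge0$. We shall see that it is unique. Finally, consider the disjoint events

$$A_1=\{D<0\},\qquad A_2=\{D>0,\ Z\text{ has a zero in }I\},\qquad A_3=\{Ze''>0\text{ on }I\}.$$

**Theorem 2.1.** *Let $F\in\mathcal S$. Then*

$$P(A_1)=\frac12,\qquad P(A_2)=\frac1\pi\arccos\sqrt{\frac{V(b)}{V(a)}},\qquad P(A_3)=\frac1\pi\arcsin\sqrt{\frac{V(b)}{V(a)}} .$$

*A sample of each size $n$ can be constructed on the same space as $W$ so that:*

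(i) *on $A_1$, $n^{1/4}H_n\to(T/\kappa_1)^{1/2}$ in probability;*

(ii) *on $A_2$, $n^{1/2}H_n\to\rho\Lambda/(2\kappa_1D)$ in probability;*

(iii) *on $A_3$, $nH_n$ is bounded in probability.*

*The limits in* (i) *and* (ii) *are almost surely positive on their respective events. Moreover,*

$$\sqrt n\,EL_n(0)\to E\|Z\|,\qquad \sqrt n\,EL_n(H_n)\to E\Phi(T)<E\|Z\|. \tag{2.1}$$

In particular, $H_n$ has order $n^{-1/3}$ with probability tending to zero. On $A_1$ the optimal bandwidth uses the smoothing bias to cancel part of the sampling error. On $A_2$ the bias has the wrong sign, and the gain comes from averaging across the zeros of the error. The following lemma measures that gain. Put

$$\Gamma_h(g)=\int_I\big(K_h*|g|-|K_h*g|\big).$$

**Lemma 2.1.** *If $F\in\mathcal S$, then $\Gamma_h(Z)/h\to\rho\Lambda$ almost surely as $h\downarrow0$.*

Approximations of local time by functionals of short increments are classical. Our proof uses the usual conditioning argument; see Jacod (1998).

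By (2.1), the optimal bandwidth improves on $e_n$ at first order. The next theorem shows that it can at most halve the expected error. Neither smoothness nor a finite variance is required.

**Theorem 2.2.** *For every $F\in\mathcal F$ and every fixed degree $r\ge1$,*

$$\limsup_{n\to\infty}\frac{E\|e_n-e\|}{E\min_{0\le h\le\delta_n}L_n^{[r]}(h)}\le2 .$$

## 3. Limits of automatic selection of the smoothing parameter

For every sample, the double kernel criterion $\|K_h^{[1]}*e_n-K_h^{[2]}*e_n\|$ tends to zero with $h$, because both fits tend to $e_n$ in $L^1(I)$. Its infimum is therefore reached at $h=0$. One might hope to repair the criterion, but the next result applies to every selector, including selectors designed for the parametric family in its statement.

**Theorem 3.1.** *Let $F_0\in\mathcal S$ have limit process $Z^0$, and let $\varepsilon>0$. There are $d\ge1$, a bounded $C^\infty$ function $g:\mathbb R\to\mathbb R^d$ and $\tau_0>0$ such that $dF_\theta=(1+\theta^\top g)\,dF_0$ defines a member of $\mathcal S$, with MRL function $e_\theta$, for $|\theta|\le\tau_0$. For every $\tau\in(0,\tau_0]$ the following hold.*

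(i) *For all statistics $\hat h_n\ge0$ and numbers $1\le c_n=o(n^{1/8})$, there is a fixed $\theta$ with $|\theta|<\tau$ such that*

$$\liminf_{n\to\infty}P_\theta\big(H_n/c_n\le\hat h_n\le c_nH_n\big)\le\tfrac12+\varepsilon .$$

(ii) *For all estimators $\tilde e_n$, there is a fixed $\theta$ with $|\theta|<\tau$ such that*

$$\limsup_{n\to\infty}\sqrt n\,E_\theta\|\tilde e_n-e_\theta\|\ge E\|Z^0\|-\varepsilon .$$

Both constants in (i) are sharp, by Theorem 2.1. If $c_n\to\infty$, the choice $\hat h_n=n^{-1/4}$ succeeds with limiting probability at least $1/2$. If $c_n/n^{1/8}\to\infty$, the choice $\hat h_n=n^{-3/8}$ succeeds with limiting probability at least $1/2+P(A_2)$.

Part (ii) is an efficiency bound of the standard Hájek–Le Cam type (van der Vaart, 1998, Chapter 8). We include it because the same argument proves it and it is needed below.

For a finite set $R$ of degrees, define

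$$C(R)=\inf_{(\tilde e_n)}\ \sup_{F\in\mathcal F}\ \limsup_{n\to\infty}\ \frac{E\|\tilde e_n-e\|}{E\min_{r\in R}\min_{0\le h\le\delta_n}L_n^{[r]}(h)} .$$

The infimum is over all sequences of estimators, of kernel type or not.

**Theorem 3.2.** *We have*

$$C(\{r\})=2\quad\text{for every }r\ge1,\qquad C(\{1,2\})=\infty .$$

*The value 2 is attained by $e_n$. Both equalities remain true if the supremum is restricted to members of $\mathcal S$ with a $C^\infty$ density on $(0,\infty)$ and finite moments of all orders.*

Thus, in this worst-case sense, no bandwidth selector improves on $h=0$. No estimator at all stays within a constant of the better of the two optimally tuned fits that enter the double kernel criterion.

## 4. An example

The constants are determined by one of the models simulated by Abdous and Berred, which they call the Maxwell model. With a scale parameter $\sigma$, it is given by

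$$\bar F(x)=\exp\Big(-\frac{x^2}{2\sigma^2}\Big),\qquad e(x)=\sigma m(x/\sigma),\qquad m(x)=\int_0^\infty \exp(-xt-t^2/2)\,dt .$$

All even derivatives of $m$ are positive, so $F\in\mathcal S$. For $\sigma=1$ we have $V(x)=\bar F(x)\{2-2xm(x)-m(x)^2\}$, and Theorem 2.1 gives Table 1.

*Table 1. Limiting probabilities of the three orders of $H_n$, for $\sigma=1$.*

| $I$ | $n^{-1/4}$ | $n^{-1/2}$ | at most $n^{-1}$ |
|---|---|---|---|
| $[0.5,1]$ | 0.50 | 0.25 | 0.25 |
| $[0.5,2]$ | 0.50 | 0.42 | 0.08 |
| $[0.5,3]$ | 0.50 | 0.48 | 0.02 |

For $F\in\mathcal S$ with $f$ infinitely differentiable near $I$, put

$$M_R(F)=E\min_{r\in R}\ \inf_{t\ge0}\big\|Z+t\kappa_re^{(k(r))}\big\| .$$

**Lemma 4.1.** *In the model above, with $I$ fixed and for every $r\ge1$,*

$$\limsup_{\sigma\to\infty}\frac{M_{\{r\}}(F)}{E\|Z\|}\le\frac12,\qquad \lim_{\sigma\to\infty}\frac{M_{\{1,2\}}(F)}{E\|Z\|}=0 .$$

When $\sigma$ is large, both the sampling error and the bias are nearly constant on $I$. A single kernel can then cancel the errors of one sign. The linear and quadratic fits have biases of opposite signs, so between them they cancel both.

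## 5. Proofs

Fix $J=[a',b']$ with $0<a'<a$, $b<b'$ and $F(b')<1$. If $F\in\mathcal S$, choose $J$ so that $f$ is positive and $C^1$ near $J$. Write $\omega(g,\eta)$ for the modulus of continuity of $g$ on $J$. We take $n$ so large that $[a-\delta_n,b+\delta_n]\subset J$, and $C$ denotes finite constants. Put

$$\xi_n=e_n-e,\quad \alpha_n=\bar F_n-\bar F,\quad \zeta_n=\int_{b'}^\infty\alpha_n,\quad q_n=E|\zeta_n|+n^{-1/2}.$$

With $\phi_x(y)=(y-x-e(x))\mathbb 1_{[y>x]}/\bar F(x)$, define the centred process

$$\lambda_n(x)=\frac1n\sum_{i=1}^n\phi_x(X_i)=\frac{\zeta_n+\int_x^{b'}\alpha_n-e(x)\alpha_n(x)}{\bar F(x)}. \tag{5.1}$$

Then $\xi_n=\lambda_n\bar F/\bar F_n$ wherever $\bar F_n>0$. We begin with two auxiliary lemmas.

**Lemma 5.1.** *Let $F\in\mathcal F$. Then:*

(a) *$E\sup_J|\xi_n-\lambda_n|=o(q_n)$ and $E\sup_J|\xi_n|=O(q_n)$;*

(b) *$\lim_{\eta\to0}\limsup_nq_n^{-1}E\,\omega(\xi_n,\eta)=0$;*

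(c) *$\liminf_nq_n^{-1}E\|\xi_n\|>0$.*

*If $EX^2<\infty$, then $q_n=O(n^{-1/2})$ and $\sqrt n\|\xi_n\|$ is uniformly integrable.*

**Proof.** Let $s_n=\sup_{x\le b'}|\alpha_n(x)|$. The Dvoretzky–Kiefer–Wolfowitz inequality gives $Es_n^2\le C/n$ and $P(s_n>n^{-1/4})\le C\exp(-2\sqrt n)$. By (5.1), $\sup_J|\lambda_n|\le C(|\zeta_n|+s_n)$.

On $\{s_n\le n^{-1/4}\}$ we have $|\xi_n-\lambda_n|\le Cn^{-1/4}|\lambda_n|$ for large $n$. The complementary event is almost surely determined by the variables $X_i\wedge b'$. Given these variables, the bound

$$\sup_J(|\xi_n|+|\lambda_n|)\le C\Big(1+\sum_i(X_i-b')^+\Big)$$

has conditional mean at most $Cn$. This proves (a).

Since $e$ and $\bar F$ are continuous,

$$\omega(\lambda_n,\eta)\le\epsilon(\eta)(|\zeta_n|+s_n)+C\omega(\alpha_n,\eta),$$

where $\epsilon(\eta)\to0$ as $\eta\to0$. Donsker's theorem and the bound on $Es_n^2$ give $\lim_\eta\limsup_n\sqrt n\,E\omega(\alpha_n,\eta)=0$. Together with (a), this proves (b).

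By (5.1), $E|\lambda_n(x)|\ge E|\zeta_n|-Cn^{-1/2}$. The Marcinkiewicz–Zygmund and Cauchy–Schwarz inequalities also give, for an absolute constant $c>0$,

$$E|\lambda_n(x)|\ge\frac cnE\Big(\sum_i\phi_x(X_i)^2\Big)^{1/2}\ge\frac{c}{\sqrt n}E|\phi_x(X)| .$$

The last expectation is positive because $F$ is continuous. Integrating both bounds over $I$ and using (a) proves (c).

If $EX^2<\infty$, then $E\zeta_n^2\le C/n$. Hence $\sqrt n\sup_J|\lambda_n|$ is bounded in $L^2$, and the last assertion follows from (a). □

**Lemma 5.2.** *Let $F\in\mathcal S$ and $Z_n=\sqrt n\,\xi_n$. The samples can be constructed so that $\sup_J|Z_n-Z|=O_P(n^{-1/2}\log n)$.*

**Proof.** By Komlós et al. (1975), for each $n$ there are a sample and a Brownian bridge $\mathbb B$ with $\sup|\sqrt n\,\alpha_n-\mathbb B\circ F|=O_P(n^{-1/2}\log n)$.

Let $N$ be the number of observations above $b'$. Given the sample and $\mathbb B$, replace these observations by $b'+Y_1,\dots,b'+Y_N$, where the $Y_j$ are independent with the law of $X-b'$ given $X>b'$. This changes neither the law of the sample nor $\alpha_n$ on $(-\infty,b']$.

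The $Y_j$ have a density, mean $e(b')$ and a finite variance $s^2$. Standardized sums of such variables converge to the normal law in total variation (Prokhorov, 1952). Conditional maximal coupling therefore yields a standard normal $G$, independent of $\mathbb B$, such that $\sum Y_j=Ne(b')+s\sqrt N\,G$ with probability tending to one. On that event,

$$\sqrt n\,\zeta_n=e(b')\sqrt n\,\alpha_n(b')+s\bar F_n(b')^{1/2}G .$$

By (5.1), $\sqrt n\lambda_n$ is then within $O_P(n^{-1/2}\log n)$, uniformly on $J$, of a continuous centred Gaussian process whose law does not depend on $n$. The same holds for $Z_n$, since $\sup_J|\bar F/\bar F_n-1|=O_P(n^{-1/2})$.

By the central limit theorem, the covariance of this Gaussian process is

$$E\phi_x(X)\phi_y(X)=\frac{V(x\vee y)}{\bar F(x)\bar F(y)},$$

which is that of $Z$. To use a single $W$ for all $n$, draw each sample from its conditional law given the Gaussian process. □

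**Proof of Lemma 2.1.** For a bounded function $y$ on $[-1,1]$, let $j(y)=\int K|y|-|\int Ky|$. This functional is nonnegative and positively homogeneous. It vanishes when $y$ has constant sign, and $|j(y)-j(\tilde y)|\le2\sup|y-\tilde y|$.

Put $\gamma=0.49$. Almost surely, $W$ is locally $\gamma$-Hölder, and hence $Z$ is $\gamma$-Hölder on $J$. Also $\operatorname{Leb}\{x\in I:|Z(x)|\le\eta\}/\eta$ is almost surely bounded in $\eta>0$, because $|V'|$ is bounded below and $\sup_y\ell^y_{V(a)}<\infty$.

Suppose that $\sup_u|y_x(u)-Z(x+hu)|\le\eta$ for all $x\in I$. Both functions of $u$ have constant sign when $|Z(x)|>\omega(Z,h)+\eta$. Hence

$$\Big|\int_Ij(y_x)\,dx-\Gamma_h(Z)\Big|\le C_W\,\eta\,(h^\gamma+\eta), \tag{5.2}$$

where $C_W<\infty$ depends on the path of $W$ but not on $h$, $\eta$ or $(y_x)$.

Apply (5.2) to $y_x(u)=W(V(x)+huV'(x))/\bar F(x)$. Since $V$ is $C^2$, we may take $\eta=O(h^{2\gamma})$, and the error is $O(h^{3\gamma})=o(h)$. Change variables to $t=V(x)$ and write

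$$p(t)=|V'(x)|,\quad w(t)=1/\bar F(x),\quad \Delta=hp(t),\quad Y_t=j\big(u\mapsto W(t+\Delta u)\big).$$

The function $p$ is positive and $C^1$. By the symmetry of $K$, almost surely,

$$\frac{\Gamma_h(Z)}h=Q_h+o(1),\qquad Q_h=\int_{V(b)}^{V(a)}\frac{w(t)Y_t}{\Delta}\,dt .$$

Let $U_t=\sup_{|u|\le1}|W(t+\Delta u)-W(t-\Delta)|$. Then

$$0\le Y_t\le2U_t\,\mathbb 1_{[|W(t-\Delta)|\le U_t]} . \tag{5.3}$$

For small $h$, $W(t-\Delta)$ has a uniformly bounded density and is independent of $U_t$. Thus $EY_t^2\le CEU_t^3\le Ch^{3/2}$.

The conditional mean of $Y_t$ given the path up to time $t-\Delta$ is

$$\bar Y_t=\sqrt\Delta\,\psi\big(W(t-\Delta)/\sqrt\Delta\big),\qquad \psi(z)=E\,j\big(u\mapsto z+W(1+u)\big).$$

The function $\psi$ is continuous and, by the bound used in (5.3), has Gaussian tails. Define $\bar Q_h$ as $Q_h$ with $\bar Y_t$ in place of $Y_t$. The differences $Y_t-\bar Y_t$ at times more than $2h\max p$ apart are orthogonal. Therefore

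$$E(Q_h-\bar Q_h)^2\le Ch^{-2}\cdot h\cdot h^{3/2}=Ch^{1/2},$$

and $Q_h-\bar Q_h\to0$ almost surely along $h_i=i^{-3}$.

For small $h$, the map $t\mapsto t-hp(t)$ has an inverse $t_h$, and $t_h(s)\to s$, $t_h'(s)\to1$ uniformly. We use the occupation formula $\int G(s,W(s))\,ds=\int dy\int G(s,y)\,d_s\ell_s^y$ (Revuz and Yor, 1999, Chapter VI). With $y=z\sqrt h$, it gives

$$\bar Q_h=\int_{\mathbb R}dz\int\frac{w(t_h(s))\,t_h'(s)}{\sqrt{p(t_h(s))}}\ \psi\Big(\frac z{\sqrt{p(t_h(s))}}\Big)\,d_s\ell_s^{z\sqrt h}.$$

The endpoints of the inner integral tend to $V(b)$ and $V(a)$. Joint continuity of $\ell$ gives convergence of that integral for each $z$, and the tails of $\psi$ provide an integrable bound. Hence $\bar Q_h\to\Lambda\int\psi$ almost surely.

For $|y|\le A$ we have $\int_{-A}^A|z+y|\,dz=A^2+y^2$. It follows that $\int j(z+y)\,dz=\int Ky^2-(\int Ky)^2$ for bounded functions $y$. Consequently

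$$\int\psi=\frac12\iint E\{W(1+u)-W(1+v)\}^2K(u)K(v)\,du\,dv=\rho .$$

This proves the lemma along $(h_i)$. If $h_{i+1}\le h\le h_i$, then $h_i-h\le3h_i^{4/3}$, and (5.2) gives $|\Gamma_h(Z)-\Gamma_{h_i}(Z)|=O(h_i^{7\gamma/3})=o(h_i)$. Since $h_{i+1}/h_i\to1$, the full limit follows. □

**Proof of Theorem 2.1.** *The three events.* The image of the measure $|e''(x)|\,dx$ on $I$ under a continuous function has connected support, and hence a unique median. Since

$$\Phi(t)=\int_I|e''|\,|t+Z/e''|,$$

the convex function $\Phi$ has a unique minimizer on $\mathbb R$. Its positive part is $T$. Almost surely the zero set of $Z$ is Lebesgue null, and then $\Phi'(0)=D$. Thus $T>0$ when $D<0$, and $T=0$ when $D>0$.

If $D=0$, then $-W(V(b))$ is the median of $x\mapsto W(V(x))-W(V(b))$ under the same measure. This median is independent of $W(V(b))$, so $P(D=0)=0$. By symmetry $P(A_1)=1/2$, and $A_2,A_3$ partition $\{D>0\}$.

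By Lévy's arcsine law, $W$ has no zero in $[V(b),V(a)]$ with probability $(2/\pi)\arcsin\sqrt{V(b)/V(a)}$. Half of this is $P(A_3)$, and $P(A_2)$ follows. The strong Markov property at the first zero after $V(b)$ shows that $\Lambda>0$ almost surely on $A_2$.

*The scale $n^{-1/4}$.* We work on the space of Lemma 5.2. Put $t=\kappa_1\sqrt n\,h^2$ and $\beta_h=(K_h*e-e)/(\kappa_1h^2)$, with $\beta_0=e''$. By Taylor's formula, $\beta_h\to e''$ uniformly on $I$ as $h\to0$. Also $\sup_{h\le\delta_n}\sup_I|K_h*Z_n-Z|=o_P(1)$. Hence, uniformly in $h\le\delta_n$,

$$\sqrt n\,L_n(h)=\|K_h*Z_n+t\beta_h\|=\Phi(t)+o_P(1)(1+t).$$

The upper end of the range of $t$ tends to infinity. By convexity and uniqueness, $(\Phi(t)-\Phi(T))/(1+t)$ is bounded away from zero for $t\geq 0$ outside any neighbourhood of $T$. Therefore

$$\kappa_1\sqrt n\,H_n^2\to T,\qquad \sqrt n\,L_n(H_n)\to\Phi(T)$$

in probability. This proves (i). Since $L_n(H_n)\le L_n(0)$, the uniform integrability in Lemma 5.1 gives the limits in (2.1). The inequality there is strict because $\Phi(T)<\Phi(0)$ on $A_1$.

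*The scale $n^{-1/2}$.* On $\{D>0\}$ we have $H_n=o_P(n^{-1/4})$. Choose constants $\bar h_n=o(n^{-1/4})$ with $\sqrt n\,\bar h_n\to\infty$ and $P(D>0,H_n>\bar h_n)\to0$. All estimates in this step are uniform in $h\le\bar h_n$.

Both $K_h*Z_n$ and $K_h*Z_n+t\beta_h$ converge uniformly to $Z$ in probability. They therefore have the sign of $Z$ outside a set of measure $o_P(1)$. Thus

$$\|K_h*Z_n+t\beta_h\|-\|K_h*Z_n\|=t\,(D+o_P(1)). \tag{5.4}$$

Let $\mathbb K(s)=\int_s^1K$. For bounded $g$, Fubini's theorem and the symmetry of $K$ give

$$\int_I(K_h*g-g)=\int_0^h\mathbb K(u/h)\big\{[g(b+u)-g(b-u)]-[g(a+u)-g(a-u)]\big\}\,du . \tag{5.5}$$

For $g=|Z_n|$, the right side has absolute value at most $h\,\omega(Z_n,2h)=h\,o_P(1)$. By (5.2) and Lemma 5.2, $\Gamma_h(Z_n)-\Gamma_h(Z)=o_P(n^{-1/2})$. Lemma 2.1 now yields

$$\|K_h*Z_n\|-\|Z_n\|=-\Gamma_h(Z_n)+h\,o_P(1)=-h(\rho\Lambda+o_P(1))+o_P(n^{-1/2}). \tag{5.6}$$

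Add (5.4) and (5.6) and put $h=y/\sqrt n$. Uniformly in $0\le y\le\sqrt n\,\bar h_n$,

$$n\{L_n(y/\sqrt n)-L_n(0)\}=\kappa_1Dy^2-\rho\Lambda y+o_P(1)(1+y^2).$$

On $\{D>0\}$, the minimizer therefore converges in probability to $\rho\Lambda/(2\kappa_1D)$. This proves (ii).

*The scale $n^{-1}$.* Fix $x\in\{a,b\}$. Let $G_n(u)=F_n(x+u)-F_n(x-u)$ and $G(u)=EG_n(u)$, so that $G(u)\sim2uf(x)$ as $u\to0$. The ratio $G_n/G$ is a reverse martingale in $u$. Doob's inequality gives

$$P\Big(\sup_{u\ge A/n}|G_n(u)/G(u)-1|>\eta\Big)\le\frac1{\eta^2nG(A/n)} .$$

For $u\le A/n$ we have $G_n(u)\le G_n(A/n)=O_P(1/n)$. As $A$ can be taken arbitrarily large, for every $\eta>0$ we obtain $|G_n(u)-2uf(x)|\le\eta u+O_P(1/n)$, uniformly in $u\le\delta_n$. Next,

$$e_n(x+u)-e_n(x-u)=\frac{e_n(x+u)G_n(u)-\int_{x-u}^{x+u}\bar F_n}{\bar F_n(x-u)} .$$

Now use $e'=ef/\bar F-1$ and the uniform consistency of $e_n$ and $\bar F_n$ on $J$. There are nonnegative $C_n=O_P(1)$ such that, with probability tending to one,

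$$|e_n(x+u)-e_n(x-u)-2ue'(x)|\le\tfrac12\|e''\|u+C_n/n \tag{5.7}$$

for all $u\le\delta_n$ and $x\in\{a,b\}$.

Let $\varsigma$ be the sign of $e''$ on $I$. On $A_3$, outside an event of vanishing probability, $K_h*Z_n+t\beta_h$ has sign $\varsigma$ throughout $I$ for all $h\le\delta_n$. In that case

$$L_n(h)-L_n(0)=\varsigma\int_I(K_h*e_n-e_n).$$

We have $\varsigma(e'(b)-e'(a))=\|e''\|$ and $\int_0^1s\,\mathbb K(s)\,ds=\kappa_1/2$. Thus (5.5) and (5.7) give

$$L_n(h)-L_n(0)\ge\tfrac12\kappa_1\|e''\|h^2-C_nh/n .$$

The left side is nonpositive at $h=H_n$. Hence $nH_n\le2C_n/(\kappa_1\|e''\|)$, which proves (iii). □

**Proof of Theorem 2.2.** Let $H$ be the smallest minimizer of $L_n^{[r]}$, and put $m_n=EL_n^{[r]}(H)$. By Lemma 5.1(a), $m_n\le E\|\xi_n\|=O(q_n)$. Write

$$K_H^{[r]}*e_n-e=\xi_n+B_n+\nu_n,\qquad B_n=K_H^{[r]}*e-e,\quad \nu_n=K_H^{[r]}*\xi_n-\xi_n. \tag{5.8}$$

Lemma 5.1 gives $E\|\nu_n\|\le CE\omega(\xi_n,\delta_n)=o(q_n)$. It also gives $\|E\xi_n\|=o(q_n)$, since $E\lambda_n=0$.

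Fix a small $\eta>0$ and a $C^\infty$ probability density $\varphi_\eta$ supported in $[-\eta,\eta]$. Put $I_\eta=[a+2\eta,b-2\eta]$ and $Sg=\mathbb 1_{I_\eta}\,(\varphi_\eta*g)$. Then

$$\|Sg\|\le\|g\|,\qquad \|g-Sg\|\le4\eta\sup_I|g|+(b-a)\,\omega(g,\eta). \tag{5.9}$$

We claim that for each sufficiently small $\eta$,

$$E\|SB_n\|\le(1+o(1))\,\|ESB_n\|. \tag{5.10}$$

If $e$ is a polynomial of degree less than $k$ on $I$, then $SB_n=0$ as soon as $\delta_n\le\eta$.

Otherwise, $v=\kappa_r\mathbb 1_{I_\eta}(\varphi_\eta*e)^{(k)}$ satisfies $\|v\|>0$ for all small $\eta$. Indeed, if this failed along a sequence $\eta\to0$, then $e$ would be a locally uniform limit on $(a,b)$ of polynomials of degree less than $k$. Since convolutions commute, Taylor's formula applied to $\varphi_\eta*e$ gives $\|SB_n-H^kv\|\le C\delta_nH^k$. Therefore

$$E\|SB_n\|\le(\|v\|+C\delta_n)EH^k,\qquad \|ESB_n\|\ge(\|v\|-C\delta_n)EH^k,$$

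and (5.10) follows.

Apply $S$ to (5.8). Taking expectations and then norms gives $\|ESB_n\|\le m_n+o(q_n)$. Taking norms and then expectations, and using (5.10), gives

$$E\|S\xi_n\|\le m_n+E\|SB_n\|+o(q_n)\le2m_n+o(q_n).$$

By (5.9) and Lemma 5.1(a, b), $\limsup_nE\|\xi_n-S\xi_n\|/q_n\to0$ as $\eta\to0$. Hence $E\|\xi_n\|\le2m_n+o(q_n)$. Lemma 5.1(c) completes the proof. □

**Proof of Theorem 3.1.** The idea is to reflect the parameter through its maximum likelihood estimate. This almost preserves the joint law of parameter and data, and it almost reverses the sign of $e_n-e_\theta$.

*Choice of the family.* Let $D(z,w)=\int_Iw\operatorname{sgn}z$. This map is continuous on $L^1(I)\times C(I)$ at every $(z,w)$ with $z\neq0$ almost everywhere. Let $\mathcal O$ be the interior of

$$\{(z,z',w,w'):D(z,w)D(z',w')<0\}$$

in $L^1(I)^2\times C(I)^2$. Since $D(Z^0,e_0'')\ne0$ almost surely, $\mathcal O$ almost surely contains $(Z^0,-Z^0,e_0'',e_0'')$. By Markov's inequality we can choose $\eta\in(0,\varepsilon/4]$ with the following property: a random quadruple whose coordinates are within mean distance $\eta$ of these four lies in $\mathcal O$ with probability at least $1-\varepsilon$.

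Apply the Gram–Schmidt process to centred versions of compactly supported $C^\infty$ functions. This gives an orthonormal basis $g_1,g_2,\dots$ of the mean-zero subspace of $L^2(F_0)$, consisting of bounded smooth functions. Put $g=(g_1,\dots,g_d)^\top$ and $p_\theta=1+\theta^\top g$. For small $\theta$ we have $p_\theta\ge1/2$. The score is $g/p_\theta$, and the information matrix $\mathcal I_\theta$ is continuous and nonsingular.

The function $e_\theta(x)$ is a ratio of two affine functions of $\theta$, with coefficients that are $C^2$ in $x$. Hence $\theta\mapsto e_\theta$ is a smooth map into $C^2(I)$, and $F_\theta\in\mathcal S$ for small $\theta$. Let $\phi_{\theta,x}$ be the function $\phi_x$ for $F_\theta$. The gradient of $e_\theta(x)$ in $\theta$ is $\dot e_\theta(x)=\int\phi_{\theta,x}\,g\,dF_0$. Thus

$$\chi_{\theta,x}=\dot e_\theta(x)^\top\mathcal I_\theta^{-1}g/p_\theta$$

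is the projection of $\phi_{\theta,x}$ on the span of the scores in $L^2(F_\theta)$.

Let $\mathbb G$ be an isonormal Gaussian process on $L^2(F_0)$, and put

$$Z^\theta(x)=\mathbb G(\sqrt{p_\theta}\,\phi_{\theta,x}),\qquad \check Z^\theta(x)=\mathbb G\big(\sqrt{p_\theta}\,(\phi_{\theta,x}-2\chi_{\theta,x})\big).$$

Then $Z^\theta$ is a version of the limit process for $F_\theta$. By dominated convergence,

$$E\int_I(\check Z^0+Z^0)^2=4\int_IE_0(\phi_{0,x}-\chi_{0,x})^2\,dx\to0\qquad\text{as }d\to\infty .$$

For fixed $d$, the processes $Z^\theta$ and $\check Z^\theta$ converge to $Z^0$ and $\check Z^0$ in mean square, uniformly on $I$, as $\theta\to0$. Choose first $d$ and then $\tau_0$ so that, for $|\theta|\le\tau_0$,

$$E\|Z^\theta-Z^0\|\le\eta,\qquad E\|\check Z^\theta+Z^0\|\le\eta,\qquad \sup_I|e_\theta''-e_0''|\le\eta . \tag{5.11}$$

*Reflection.* Draw $\theta$ from the uniform law $\Pi$ on $\{|\theta|<\tau\}$, and then a sample $\mathbf X$ from $F_\theta$. Let $\hat\theta_n$ maximize the likelihood on the closed ball. The model is identifiable and $\log p_\theta$ has bounded derivatives in $\theta$. Hence, for each interior $\theta$,

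$$\sqrt n(\hat\theta_n-\theta)=n^{-1/2}\,\mathcal I_\theta^{-1}\sum_i(g/p_\theta)(X_i)+o_P(1). \tag{5.12}$$

We use the Bernstein–von Mises theorem (van der Vaart, 1998, Theorem 10.1). It requires differentiability in quadratic mean, nonsingular information, a prior density that is positive and continuous at $\theta$, and uniformly consistent tests against the complement of each neighbourhood of $\theta$. The tests exist because $g$ is bounded and $E_\theta g=\theta$. With (5.12), the theorem says that the posterior is at total variation distance $o_P(1)$ from $N(\hat\theta_n,\mathcal I_\theta^{-1}/n)$ under each $P_\theta$.

This normal law is symmetric about $\hat\theta_n$. Put $\theta'=2\hat\theta_n-\theta$. Integration over $\Pi$ gives

$$d_{TV}\big(\operatorname{law}(\theta,\mathbf X),\operatorname{law}(\theta',\mathbf X)\big)\to0 . \tag{5.13}$$

In particular $P(|\theta'|\ge\tau)\to0$. On that event we redefine $\theta'=\theta$.

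Put $Z_n^\theta=\sqrt n(e_n-e_\theta)$. By (5.12), uniformly on $I$,

$$Z_n^{\theta'}(x)=Z_n^\theta(x)-2n^{-1/2}\sum_i\chi_{\theta,x}(X_i)+o_P(1).$$

Lemma 5.1(a) and the central limit theorem in $L^2(I)^2$ now give, conditionally on $\theta$,

$$(Z_n^\theta,Z_n^{\theta'},e_\theta'',e_{\theta'}'')\Rightarrow(Z^\theta,\check Z^\theta,e_\theta'',e_\theta''). \tag{5.14}$$

*Part* (i). Let $D_n(\theta)=D(Z_n^\theta,e_\theta'')$. By (5.11), (5.14), the portmanteau theorem for $\mathcal O$ and Fatou's lemma,

$$\liminf_nP\big(D_n(\theta)D_n(\theta')<0\big)\ge1-\varepsilon .$$

Consider the event $\mathcal E_n(\theta)=\{D_n(\theta)(\hat h_n-n^{-3/8})<0\}$. The events $\mathcal E_n(\theta)$ and $\mathcal E_n(\theta')$ cannot both occur when $D_n(\theta)D_n(\theta')<0$. By (5.13), their probabilities differ by $o(1)$. Hence $\limsup_nP(\mathcal E_n(\theta))\le(1+\varepsilon)/2$.

For fixed $\theta$, we have $D_n(\theta)\to D$ in probability under the coupling of Theorem 2.1. Since $c_n=o(n^{1/8})$, that theorem shows that, with probability tending to one, either

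$$D_n(\theta)<0\ \text{ and }\ H_n/c_n>n^{-3/8},\qquad\text{or}\qquad D_n(\theta)>0\ \text{ and }\ c_nH_n<n^{-3/8}.$$

In both cases $H_n/c_n\le\hat h_n\le c_nH_n$ implies $\mathcal E_n(\theta)$. Therefore

$$\limsup_n\int P_\theta(H_n/c_n\le\hat h_n\le c_nH_n)\,\Pi(d\theta)\le\frac{1+\varepsilon}2 .$$

Fatou's lemma provides the required fixed $\theta$.

*Part* (ii). Choose $A$ with $E(A\wedge2\|Z^0\|)\ge2E\|Z^0\|-\varepsilon$. The triangle inequality gives

$$\big(A\wedge\sqrt n\|\tilde e_n-e_\theta\|\big)+\big(A\wedge\sqrt n\|\tilde e_n-e_{\theta'}\|\big)\ge A\wedge\|Z_n^\theta-Z_n^{\theta'}\| .$$

By (5.13), the expectations of the two terms on the left differ by $o(1)$. Thus (5.11) and (5.14) yield

$$\liminf_n\int E_\theta\big(A\wedge\sqrt n\|\tilde e_n-e_\theta\|\big)\,\Pi(d\theta)\ge E\|Z^0\|-\varepsilon/2-\eta>E\|Z^0\|-\varepsilon .$$

The integrands are bounded, so the reverse Fatou lemma provides the required $\theta$. □

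**Proof of Lemma 4.1.** Let $Z_*$ be the limit process for $\sigma=1$, defined on $[0,\infty)$. Then $N=Z_*(0)$ is a nondegenerate centred normal variable. By scaling we may take $Z(x)=\sigma Z_*(x/\sigma)$. As $\sigma\to\infty$,

$$E\|Z/\sigma-N\|\to0,\qquad \sup_I|\sigma^{k-1}e^{(k)}-m^{(k)}(0)|\to0,$$

and $m^{(k)}(0)>0$ because $k$ is even. In particular $E\|Z\|/\sigma\to(b-a)E|N|$.

When $\kappa_rN<0$, choose $t=\sigma^k|N|/(|\kappa_r|m^{(k)}(0))$. Otherwise choose $t=0$. Then

$$\sigma^{-1}E\|Z+t\kappa_re^{(k)}\|\to(b-a)E\big(|N|\,\mathbb 1_{[\kappa_rN\ge0]}\big)=\tfrac12(b-a)E|N|,$$

which proves the first assertion.

Write $\mu_i=\int u^iK(u)\,du$. The quadratic fit has kernel

$$K^{[2]}(u)=\frac{\mu_4-\mu_2u^2}{\mu_4-\mu_2^2}\,K(u).$$

Its second moment is zero. Its fourth moment is $(\mu_4^2-\mu_2\mu_6)/(\mu_4-\mu_2^2)$, which is negative by the Cauchy–Schwarz inequality. Thus $\kappa_2<0<\kappa_1$, and almost surely one $r\in\{1,2\}$ has $\kappa_rN<0$. Using that degree and the same choice of $t$ gives $M_{\{1,2\}}(F)/\sigma\to0$. □

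**Proof of Theorem 3.2.** Theorem 2.2 gives $C(\{r\})\le2$, with $\tilde e_n=e_n$.

For the lower bounds, let $F\in\mathcal S$ have a $C^\infty$ density near $I$, and fix $t_0<\infty$. For large $n$, the bandwidths $h=(t/\sqrt n)^{1/k}$ with $0\le t\le t_0$ lie in $[0,\delta_n]$. Lemma 5.2 and Taylor's formula give

$$\sqrt n\,L_n^{[r]}(h)\to\|Z+t\kappa_re^{(k)}\|$$

in probability, uniformly in $t\le t_0$. The minimum of the left side over these bandwidths is at most $\sqrt n\|\xi_n\|$, which is uniformly integrable. Taking expectations and letting $t_0\to\infty$, we obtain

$$\limsup_n\sqrt n\,E\min_{r\in R}\min_{0\le h\le\delta_n}L_n^{[r]}(h)\le M_R(F). \tag{5.15}$$

Now let $F_0$ be the distribution of Section 4, and let $(F_\theta)$ be the family of Theorem 3.1 for a given $\varepsilon$. Its members have $C^\infty$ densities on $(0,\infty)$ and finite moments of all orders. As $\theta\to0$, we have $E\|Z^\theta-Z^0\|\to0$ and $e_\theta^{(k)}\to e_0^{(k)}$ uniformly on $I$. Restricting again to $t\le t_0$ and then letting $t_0\to\infty$ shows that $\limsup_{\theta\to0}M_R(F_\theta)\le M_R(F_0)$.

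Choose $\tau\le\tau_0$ so small that $M_R(F_\theta)\le M_R(F_0)+\varepsilon$ for $|\theta|<\tau$. Theorem 3.1(ii) and (5.15) give

$$C(R)\ge\frac{E\|Z^0\|-\varepsilon}{M_R(F_0)+\varepsilon},$$

even when the supremum is restricted as in the statement. Let $\varepsilon\to0$ and then $\sigma\to\infty$. Lemma 4.1 yields $C(\{r\})\ge2$ and $C(\{1,2\})=\infty$. □

## References

Abdous, B., Berred, A., 2005. Mean residual life estimation. J. Statist. Plann. Inference 132, 3–19.

Azzalini, A., 1981. A note on the estimation of a distribution function and quantiles by a kernel method. Biometrika 68, 326–328.

Bowman, A., Hall, P., Prvan, T., 1998. Bandwidth selection for the smoothing of distribution functions. Biometrika 85, 799–808.

Chacón, J.E., Monfort, P., Tenreiro, C., 2014. Fourier methods for smooth distribution function estimation. Statist. Probab. Lett. 84, 223–230.

Chaubey, Y.P., Sen, P.K., 1999. On smooth estimation of mean residual life. J. Statist. Plann. Inference 75, 223–236.

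Devroye, L., 1989. The double kernel method in density estimation. Ann. Inst. H. Poincaré Probab. Statist. 25, 533–580.

Devroye, L., Lugosi, G., 1996. A universally acceptable smoothing factor for kernel density estimates. Ann. Statist. 24, 2499–2512.

Fauzi, R.R., Maesono, Y., 2020. Boundary-free estimators of the mean residual life function by transformation. arXiv:2005.13805.

Hall, P., Marron, J.S., 1987. Extent to which least-squares cross-validation minimises integrated square error in nonparametric density estimation. Probab. Theory Related Fields 74, 567–581.

Hall, P., Marron, J.S., 1991. Lower bounds for bandwidth selection in density estimation. Probab. Theory Related Fields 90, 149–173.

Hall, W.J., Wellner, J.A., 2017. Estimation of mean residual life. arXiv:1707.02484 (updated version of a 1979 technical report).

Jacod, J., 1998. Rates of convergence to the local time of a diffusion. Ann. Inst. H. Poincaré Probab. Statist. 34, 505–544.

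Komlós, J., Major, P., Tusnády, G., 1975. An approximation of partial sums of independent RV's, and the sample DF. I. Z. Wahrsch. Verw. Gebiete 32, 111–131.

Prokhorov, Yu.V., 1952. A local theorem for densities. Dokl. Akad. Nauk SSSR 83, 797–800.

Revuz, D., Yor, M., 1999. Continuous Martingales and Brownian Motion, 3rd Edition. Springer, Berlin.

Shirahata, S., Chu, I.-S., 1992. Integrated squared error of kernel-type estimator of distribution function. Ann. Inst. Statist. Math. 44, 579–591.

Tenreiro, C., 2003. On the asymptotic behaviour of the ISE for automatic kernel distribution estimators. J. Nonparametr. Stat. 15, 485–504.

van der Vaart, A.W., 1998. Asymptotic Statistics. Cambridge University Press, Cambridge.

Yang, G.L., 1978. Estimation of a biometric function. Ann. Statist. 6, 112–116.
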